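\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\diag}{diag}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rs}{\mathrm{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf Optimal Quarantine Through Matrix Balancing Under a High-Spread Condition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the need to allocate quarantine efficiently across a network, we revisit the main theorem of Talaei, Rikos, Olshevsky, White, and Paschalidis. It states that their minimum-cost quarantine problem reduces to matrix balancing when the problem is feasible, the network is strongly connected, every location has susceptible individuals, and transmission within each location is high enough. We give a short proof whose only outside tools from matrix theory are the Perron--Frobenius and Gershgorin theorems. The eigenvalue constraint is written once as a vector inequality. Multiplying two of its rows shows that the quarantine rates are nonnegative. A linear substitution and the bound $t\geq 1+\log t$ show that balancing gives the unique optimum. The same proof works under a weaker transmission condition, and a one-location example shows that the new threshold cannot be lowered.
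\end{abstract}

\section{Introduction}\label{sec:intro}

Quarantine slows an epidemic at an economic cost that varies from place to place. When the places are linked by travel, their quarantine rates have to be chosen jointly. Spectral optimization treats such questions by minimizing a cost subject to a bound on the dominant eigenvalue of the infection dynamics \cite{preciado}.

Several problems of this type can be solved by matrix balancing. Ma, Liu, and Olshevsky \cite{ma} showed this for lockdowns, and introduced a ``high-spread'' assumption under which the bounds on the decision variables can be dropped. A related reduction appears in \cite[App.~C]{mai}. Ofir, Bullo, and Margaliot \cite[Thm.~3]{ofir} gave a general and more concise version for the diagonal stabilization of Metzler matrices. Building on \cite{ma,ofir}, Talaei \emph{et al.} \cite[Thm.~3]{talaei} reduced optimal quarantine in a Susceptible-Infected-Quarantined-Recovered (SIQR) model to balancing. The model has since been used for predictive control \cite{mpc}.

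The proof in \cite[App.~A]{talaei} is the only earlier proof of that theorem known to us. It passes from continuous-time to discrete-time stability, reverses a matrix product, and passes back, using a splitting lemma from \cite{ma} in each direction. It then invokes \cite[Thm.~3]{ofir} to solve the transformed problem. Finally, it checks the sign of the solution through blockwise estimates of a Neumann series.

\noindent\textbf{Main Contributions.}
We prove the same theorem, with the same formula for the optimum, without any of these steps.
\begin{itemize}
\item \textit{Direct Reduction:} We express the original eigenvalue constraint as a vector inequality and use that inequality throughout. Optimality and uniqueness both follow from one chain of scalar inequalities, displayed in \eqref{eq:chain}.
\item \textit{Nonnegative Rates From Two Rows:} We obtain the sign of the rates by multiplying the two rows that belong to one location. With the other hypotheses unchanged, this relaxes the condition $\xi\geq m^2(m-1)$ of \cite{talaei} to $\xi\geq m(m-1)$, where $\xi$ and $m$ are defined in Assumption~\ref{as:spread}.
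\end{itemize}
The auxiliary facts we need, including the existence of a balancing and the positivity of an inverse matrix, are proved here.

\noindent\textbf{Paper Organization.}
Sec.~\ref{sec:notation} fixes notation and proves two standard lemmas. Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:main} states the theorem, whose proof is in Appendix~\ref{app:proof}. Sec.~\ref{sec:example} solves a one-location network exactly.

\section{Notation and Preliminaries}\label{sec:notation}

We compare vectors and matrices entry by entry, so $p>\bzero$ means that every entry of $p$ is positive. We write $\bone$ for the vector of ones and $u\circ v$ for the entrywise product. The largest real part of an eigenvalue of $P$ is $\lambda_{\max}(P)$. A real square matrix is \emph{Metzler} if its off-diagonal entries are nonnegative.

\begin{defn}[Strong Connectivity]
The digraph of a square matrix $P$ has an edge $i\to j$ whenever $P_{ij}\neq0$. We call $P$ strongly connected if, for all $i$ and $j$, this digraph has a path of positive length from $i$ to $j$.
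\end{defn}

\subsection{Network SIQR Model}

The model of \cite{talaei} has $n$ locations, coupled by an infection flow matrix $A=[a_{ij}]\in\mathbb{R}^{n\times n}_{\geq0}$. The vectors $s$, $x^{\ra}$, and $x^{\rs}$ hold the susceptible, asymptomatic, and symptomatic fractions. The two infected classes transmit at rates $\beta^{\ra}\geq0$ and $\beta^{\rs}>0$, recover at rates $r^{\ra},r^{\rs}\geq0$, and enter quarantine at rates $q=(q^{\ra},q^{\rs})\in\mathbb{R}^{2n}$. Symptoms appear at rate $\epsilon>0$.

Fix a time $t_0$ and let $S=\diag(s(t_0))$. At that time the infected state $x=(x^{\ra},x^{\rs})$ satisfies $\dot x=M(q)x$, where $M(q)=M(\bzero)-\diag(q)$ and
\begin{equation}\label{eq:M}
M(\bzero)=\begin{pmatrix}
\beta^{\ra}SA-(\epsilon+r^{\ra})I & \beta^{\rs}SA\\
\epsilon I & -r^{\rs}I
\end{pmatrix}.
\end{equation}
Location $k$ corresponds to the indices $k$ and $n+k$.

\subsection{Stability of Metzler Matrices}

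We use two textbook facts. First, a nonnegative strongly connected matrix has a positive eigenvector (Perron--Frobenius \cite[Thm.~8.4.4]{horn}). Second, each eigenvalue of a matrix $Q$ lies within distance $\sum_{j\neq i}|Q_{ij}|$ of $Q_{ii}$ for some $i$ (Gershgorin \cite[Thm.~6.1.1]{horn}). They give the following standard criterion, which we prove as in \cite[Lemma~1]{ofir}.

\begin{lemma}\label{lem:stab}
Let $P$ be Metzler and strongly connected. Then $\lambda_{\max}(P)\leq0$ if and only if $Pp\leq\bzero$ for some $p>\bzero$.
\end{lemma}

\begin{proof}
Perron--Frobenius, applied to $P+cI$ with $c$ large, gives $p>\bzero$ and a real $\mu$ with $Pp=\mu p$. If $\lambda_{\max}(P)\leq0$, then $\mu\leq0$ and $Pp\leq\bzero$. Conversely, if $p>\bzero$ and $Pp\leq\bzero$, then $\diag(p)^{-1}P\diag(p)$ is Metzler with nonpositive row sums. Its Gershgorin discs therefore lie in the closed left half-plane.
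\end{proof}

\subsection{Balancing of Positive Matrices}

A vector $d>\bzero$ \emph{balances} a nonnegative square matrix $H$ if the matrix $F$ with entries $F_{ij}=H_{ij}d_j/d_i$ satisfies $F\bone=F^T\bone$. The matrix balancing problem asks for such a $d$. Its link with minimizing the sum of the entries of $F$ goes back to \cite{osborne,eaves}, and algorithms are given in \cite{kalantari,cohen}. We need existence only in the easy case of a positive matrix.

\begin{lemma}\label{lem:bal}
Every square matrix $H>\bzero$ has a balancing vector.
\end{lemma}

\begin{proof}
The function $\Phi(d)=\sum_{i,j}H_{ij}d_j/d_i$ is unchanged by rescaling $d$. On $\{d>\bzero: d_1=1\}$ it is at least $H_{1j}d_j$ and at least $H_{j1}/d_j$ for each $j$, so its sublevel sets there are compact. Hence $\Phi$ attains its minimum over $d>\bzero$. At a minimizer, $0=d_k\,\partial\Phi/\partial d_k=\sum_iF_{ik}-\sum_jF_{kj}$ for every $k$.
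\end{proof}

\section{Problem Formulation}\label{sec:problem}

Given costs $z\in\mathbb{R}^{2n}_{>0}$ and a decay rate $\alpha\geq0$, the quarantine problem of \cite{talaei} is
\begin{equation}\label{eq:problem}
\begin{split}
\min_q\quad & f(q)=\sum_{i=1}^{2n}\frac{z_i}{1-q_i}\\
\text{s.t.}\quad & \lambda_{\max}(M(q))\leq-\alpha,\qquad \bzero\leq q\leq\bone .
\end{split}
\end{equation}
We set $f(q)=\infty$ if some $q_i=1$. We call \eqref{eq:problem} \emph{feasible} if some $q\neq\bone$ meets the constraints. This sets aside only the case in which the sole admissible point is $q=\bone$, at infinite cost. That case is also excluded in \cite[App.~A]{talaei}, where feasibility is taken to imply $\lambda_{\max}(M(\bone))<-\alpha$.

\section{Optimal Quarantine Rates}\label{sec:main}

\subsection{Problem Structure}

Suppose that $A$ is strongly connected and $s(t_0)>\bzero$. Set
\begin{equation}\label{eq:N}
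w=\bone-q,\qquad N=-M(\bone)-\alpha I,
\end{equation}
so that $M(q)+\alpha I=\diag(w)-N$. The off-diagonal entries of $N$ are nonpositive. By \eqref{eq:M}, each edge $i\to j$ of $A$ gives a path $i\to n+j\to j$ in the digraph of $N$. Every $j$ is the endpoint of some edge of $A$, so $N$ is strongly connected, and so is $\diag(w)-N$. By Lemma~\ref{lem:stab}, the eigenvalue constraint in \eqref{eq:problem} holds if and only if
\begin{equation}\label{eq:key}
w\circ p\leq Np\quad\text{for some }p>\bzero .
\end{equation}
The rest of the argument works with \eqref{eq:key}.

\subsection{Proposed Solution}

\noindent\textbf{Reduction to Matrix Balancing.}
The following high-spread condition is \cite[Assumption~1]{talaei}, where $M(\bone)$ is called $B_0$ and $\xi$ is called $x$.

\begin{assum}\label{as:spread}
The numbers
\[
m=\max_i|M(\bone)_{ii}|,\qquad \xi=\min_k\ \epsilon\beta^{\rs}s_k(t_0)a_{kk}
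\]
satisfy $1+\xi/m^2\geq m$, that is, $\xi\geq m^2(m-1)$.
\end{assum}

Here $m\geq1+r^{\rs}>0$. Since $m^2(m-1)-m(m-1)=m(m-1)^2\geq0$, Assumption~\ref{as:spread} implies
\begin{equation}\label{eq:weak}
\xi\geq m(m-1).
\end{equation}
Under Assumption~\ref{as:spread}, the next statement is \cite[Thm.~3]{talaei} together with the explicit solution derived in its proof.

\begin{theorem}\label{thm:main}
Let $A$ be strongly connected, let $s(t_0)>\bzero$, and let \eqref{eq:problem} be feasible. Suppose that Assumption~\ref{as:spread} holds, or merely that \eqref{eq:weak} holds. Then \eqref{eq:problem} reduces to matrix balancing as follows. The inverse $K=N^{-1}$ exists and is positive, and $\diag(z)K$ has a balancing vector. For any such vector $d$, the unique solution of \eqref{eq:problem} is
\begin{equation}\label{eq:solution}
q_i^*=1-\frac{d_i}{(Kd)_i},\qquad i=1,\dots,2n .
\end{equation}
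\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

Thus one matrix inversion, one balancing, and one matrix-vector product solve the problem.

\begin{remark}
In \cite[App.~A]{talaei} the symbol $B_0$ is reused for $M(\bone)+\alpha I$, which changes $m$ to $\max_i|N_{ii}|$. Our proof covers both readings. It needs only a number $m>0$ that satisfies \eqref{eq:weak} and $N_{ii}\leq m$ for all $i$.
\end{remark}

\noindent\textbf{Connection With Earlier Arguments.}
The matrix $K$ and formula \eqref{eq:solution} are due to \cite{talaei}. The idea of trading the decision variables for a positive vector comes from \cite{ma,ofir}, and the idea that high spread makes a bound on them unnecessary comes from \cite{ma}. Step~1 of our proof is the classical minimum principle for M-matrices (cf.\ \cite[Ch.~6]{berman}). The fact behind the second inequality in \eqref{eq:chain}, that a balanced scaling minimizes the sum of the entries, is also classical \cite{eaves}. What we add is the two-row estimate in Step~2 and the substitution $Np=y\circ d$ in Step~4. The first replaces the series estimates. The second replaces the stability conversions and the appeal to \cite[Thm.~3]{ofir}.

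\section{A One-Location Example}\label{sec:example}

We show that the threshold in \eqref{eq:weak} cannot be lowered. Fix $m>1$ and $0<\xi<m^2$. Take $n=1$, $s(t_0)=a_{11}=1$, $\alpha=0$, $r^{\ra}=r^{\rs}=m-1$, and $\beta^{\ra}=\beta^{\rs}=\epsilon=\sqrt{\xi}$. These data have the prescribed values of $m$ and $\xi$, and
\[
N=\begin{pmatrix}m&-\sqrt\xi\\-\sqrt\xi&m\end{pmatrix}.
\]
The problem is feasible, because \eqref{eq:key} holds with $p=\bone$ for all small $w>\bzero$. The matrix $K$ is symmetric, so $d=(\sqrt{z_1},\sqrt{z_2})$ balances $\diag(z)K$. Formula \eqref{eq:solution} then gives
\[
q_1^*=1-\frac{m^2-\xi}{m+\sqrt{\xi z_2/z_1}} .
\]
If $\xi<m(m-1)$, this number is negative for small $z_2/z_1$, so \eqref{eq:solution} does not solve \eqref{eq:problem}. If $m(m-1)\leq\xi<m^2(m-1)$, then Assumption~\ref{as:spread} fails but Theorem~\ref{thm:main} still applies.

\section{Conclusions}

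We derived the balancing theorem of \cite{talaei} directly from the vector inequality \eqref{eq:key}. The proof keeps the hypotheses of feasibility, strong connectivity, and positive susceptible fractions. It relaxes the transmission condition to $\xi\geq m(m-1)$, the lowest threshold in terms of $m$ that makes \eqref{eq:solution} valid for all such networks and all costs.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\noindent\textbf{Step 1: $N$ has a positive inverse.}
By feasibility and \eqref{eq:key}, there is $p>\bzero$ with $Np\geq\bzero$ and $Np\neq\bzero$. We claim that
\begin{equation}\label{eq:minprin}
Nu\geq\bzero\quad\Longrightarrow\quad u>\bzero\ \text{ or }\ u=\bzero .
\end{equation}
Suppose $Nu\geq\bzero$ and $u$ is not positive. Choose $t\geq0$ so that $v=u+tp$ is nonnegative and has a zero entry. Whenever $v_i=0$, we have
\[
0\leq(Nv)_i=\sum_{j\neq i}N_{ij}v_j .
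\]
No term of this sum is positive, so $v_j=0$ for every edge $i\to j$. Strong connectivity gives $v=\bzero$. Then $tNp=-Nu\leq\bzero$, which forces $t=0$ and $u=\bzero$. This proves \eqref{eq:minprin}.

If $Nu=\bzero$, then \eqref{eq:minprin} applies to both $u$ and $-u$, so $u=\bzero$. Hence $K=N^{-1}$ exists. Applying \eqref{eq:minprin} to its columns gives $K>\bzero$.

\smallskip
\noindent\textbf{Step 2: If $w\geq\bzero$ satisfies \eqref{eq:key}, then $w\leq\bone$.}
Fix an index $i$, and let $j=i\pm n$ be the other index of the same location. By \eqref{eq:M} and \eqref{eq:N}, we have $N_{ij}N_{ji}\geq\xi$, and every diagonal entry of $N$ is at most $m$. After discarding nonpositive terms, rows $i$ and $j$ of \eqref{eq:key} give
\[
(m-w_i)\,p_i\geq|N_{ij}|\,p_j,\qquad m\,p_j\geq|N_{ji}|\,p_i .
\]
Multiplying these and using \eqref{eq:weak} yields
\[
m(m-w_i)\geq\xi\geq m(m-1),
\]
so $w_i\leq1$.

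\smallskip
\noindent\textbf{Step 3: $q^*$ meets the constraints.}
By Lemma~\ref{lem:bal}, $\diag(z)K$ has a balancing vector. Let $d$ be any such vector, and put $F_{ij}=z_iK_{ij}d_j/d_i>0$. The positive vector $w^*=\bone-q^*$ has entries $d_i/(Kd)_i$, so it satisfies \eqref{eq:key} with equality for $p=Kd$. By Step~2, $w^*\leq\bone$. Thus $q^*$ meets all the constraints of \eqref{eq:problem}, and its cost is
\[
f(q^*)=\sum_i z_i\frac{(Kd)_i}{d_i}=\sum_{i,j}F_{ij}.
\]

\smallskip
\noindent\textbf{Step 4: $q^*$ is the unique optimum.}
Let $q$ meet the constraints at finite cost, so that $w=\bone-q>\bzero$. Take $p$ from \eqref{eq:key}. Since $Np\geq w\circ p>\bzero$, we can write $Np=y\circ d$ with $y>\bzero$. Then $w_ip_i\leq y_id_i$ and $p_i=\sum_jK_{ij}y_jd_j$. Using $t\geq1+\log t$ for $t>0$, we obtain
\begin{equation}\label{eq:chain}
\begin{split}
f(q)=\sum_i\frac{z_i}{w_i}
&\geq\sum_i\frac{z_ip_i}{y_id_i}
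=\sum_{i,j}F_{ij}\frac{y_j}{y_i}\\
&\geq\sum_{i,j}F_{ij}\,(1+\log y_j-\log y_i)\\
&=f(q^*).
\end{split}
\end{equation}
The logarithms cancel because $F\bone=F^T\bone$.

If $f(q)=f(q^*)$, both inequalities are equalities term by term. Since $F>\bzero$, the second forces $y=c\bone$ for some $c>0$, so $p=cKd$. The first then gives $w_i=cd_i/p_i=w_i^*$ for every $i$. Hence $q=q^*$. \hfill$\square$

\end{document}
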